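# Randomized Online House Allocation with Vanishing Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In online house allocation, $m$ houses arrive one at a time, each of $n$ agents holds one house, and a house that nobody holds is lost. We ask whether the subsidy needed for envy-freeness can be driven to zero as houses keep arriving. For utilities in $[0,1]$, deterministic algorithms can be forced to pay $(n-1)^2/n$ however large $m$ is. We show that, against a non-adaptive adversary, randomization makes the subsidy vanish. A polynomial-time algorithm that does not know $m$ and uses at most one reassignment chain per arrival has expected subsidy at most $4n^2/\sqrt m$. For every fixed $n$, a second algorithm attains subsidy $\operatorname{polylog}(m)/m$, which matches the worst-case offline optimum up to logarithmic factors. This bound holds in expectation when $m$ is known, and with probability $1-o(1)$ when it is not. The distinction is necessary: for $n\ge4$ and unknown $m$, no algorithm has expected subsidy $O(m^{-\alpha})$ for any $\alpha>5/6$, even with only two types of agents.

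## 1 Introduction

A housing authority that operates for many years sees far more vacancies than it has households to serve. It cannot keep these units empty for later use, but each one is a chance to revise the current assignment. If the authority compensates households who envy their neighbors, it may hope that a long run of vacancies will make this compensation almost unnecessary.

Teh, Cohen, Celine, Yu, and Wooldridge [15] formalized this setting as *online house allocation*. Houses arrive sequentially, accepting one may start a chain of reassignments, and discarded houses never return. They showed that the allocation can always be kept *envy-freeable*, so that suitable subsidies remove all envy. They also showed that no online algorithm has a bounded competitive ratio for the total subsidy. Their randomized lower bound uses just four houses, and their subsidy bounds for long sequences do not improve with the length of the sequence. This leads to our question:

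> *Can an online algorithm make the subsidy tend to zero as more houses arrive, and how fast?*

There are two obstacles. The algorithm holds only $n$ houses, so it must keep a house before knowing whether suitable companions will arrive. In addition, the agents may disagree. A house is a point of $[0,1]^n$, and collecting $n$ nearly equal points only leads to rates of order $m^{-1/n}$.

### 1.1 Our Contributions

All results concern utilities in $[0,1]$ and a non-adaptive adversary. Our algorithms keep every complete allocation envy-freeable and perform at most one reassignment chain per arrival.

**Vanishing subsidy.** We give a polynomial-time randomized algorithm whose expected subsidy is at most $4n^2/\sqrt m$ for arbitrary utilities and unknown $m$ (Theorem 3.2). The same bound applies to its additive loss against the offline optimum. Without predictions, the best previous guarantees for general $m$ were $n-1$ for arbitrary utilities and an expected additive loss of $(n-1)/2$ for identical utilities [15]. For identical utilities, we obtain $4n^2\ln m/m$ (Proposition 3.3).

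**The optimal exponent.** Even offline, a subsidy of $\Omega(1/m)$ may be necessary. For every fixed $n$, we attain this rate online up to polylogarithmic factors (Theorem 4.1). The guarantee holds in expectation if $m$ is known, and with probability $1-O(1/\log m)$ otherwise.

**The cost of an unknown horizon.** For every $n\ge4$, an algorithm that does not know $m$ cannot have expected subsidy $O(m^{-\alpha})$ with $\alpha>5/6$ (Theorem 5.1). Thus, knowing the number of houses is worth a polynomial factor in expectation. The lower bound needs only two types of agents, and by Proposition 3.3 it fails with one type. We do not determine the best exponent for expected subsidy with unknown $m$; for $n\ge4$, it lies between $1/2$ and $5/6$.

### 1.2 Related Work

**House allocation and subsidies.** Halpern and Shah [11] characterized envy-freeable allocations. For house allocation, Gan et al. [9] showed how to decide whether zero subsidy suffices, and Choo et al. [6] proved that minimizing the subsidy is NP-hard. Dai et al. [8] extended the hardness to binary utilities.

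The closest work is [15], whose revised version we cite. Its Theorem 5.2 shows that the optimal deterministic additive loss for identical utilities is $(n-1)^2/n$. The adversary in that proof keeps releasing a copy of the house just discarded, and thereby holds the subsidy at $(n-1)^2/n$ or more for arbitrarily long. Randomization and a non-adaptive adversary are therefore both needed for our results.

**Online fair division.** When items accumulate in bundles, "vanishing envy" means envy that is sublinear in the number of items [4]. Non-adaptive adversaries in that model are studied in [7, 10]. Kulkarni et al. [12] show that the subsidy for bundles can grow linearly with the number of items. In our model, surplus houses are discarded, and the subsidy itself tends to zero.

**Unknown horizons and techniques.** Costs of an unknown horizon are known in online learning [14] and resource allocation [2]. Our first algorithm combines a layering in the style of patience sorting [1] with reservoir sampling [16]. Its analysis compares successive maximum-weight matchings, an idea used offline by Brustle et al. [5]. The repeated halving in Lemma 4.3 is an elementary form of the same-type argument of Bárány and Valtr [3].

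## 2 Preliminaries

Let $[z]=\{1,\dots,z\}$, and let $\log$ denote the base-two logarithm. There is a set $N=[n]$ of $n\ge2$ agents. Houses $h_1,\dots,h_m$, where $m\ge n$, arrive in this order, and the utilities $u_i(h_t)\in[0,1]$ are revealed in round $t$. Agents with the same utility function have the same *type*.

**Adversarial model.** The adversary is *non-adaptive*: it fixes the whole sequence before the algorithm makes any random choice. Unless stated otherwise, the algorithm does not know $m$.

### 2.1 Recourse

After round $t$, the algorithm has an allocation $\mathbf a^t$, which is a matching between agents and houses. Its *support* $S^t$ is the set of assigned houses, which we also call the *held* houses. A *valid* algorithm satisfies
$$|S^t|=\min\{t,n\}\qquad\text{and}\qquad S^t\subseteq S^{t-1}\cup\{h_t\}. \tag{1}$$

In a *chain update*, $h_t$ goes to some agent, her former house goes to a second agent, and so on through distinct agents. The chain ends when it reaches an agent without a house or when the last displaced house is discarded. An algorithm is *$k$-flexible* if each round is a rejection or a chain update involving at most $k$ agents.

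### 2.2 Envy-Freeability and Subsidies

An allocation $\mathbf a$ is *complete* if every agent $i$ has a house $a_i$. Let $\operatorname{sub}(\mathbf a)$ be the least value of $\sum_i s_i$ over all $\mathbf s\ge0$ with $u_i(a_i)+s_i\ge u_i(a_j)+s_j$ for all $i,j$. The allocation is *envy-freeable* if such a vector exists; otherwise, $\operatorname{sub}(\mathbf a)=\infty$.

For a set $S$ of $n$ houses, $\mu(S)$ is the least subsidy of an allocation with support $S$, and $\mathrm{OPT}=\min_S\mu(S)$. The *envy graph* $G_{\mathbf a}$ has an edge $i\to j$ of weight $u_i(a_j)-u_i(a_i)$ for all distinct agents $i,j$.

**Proposition 2.1** ([6, 11, 15]). *Let $\mathbf a$ be a complete allocation with support $S$.*

1. *It is envy-freeable if and only if it maximizes the welfare $\sum_i u_i(a_i)$ among allocations with support $S$. In that case, $\operatorname{sub}(\mathbf a)=\mu(S)\le n-1$.*
2. *If it is envy-freeable and every simple path in $G_{\mathbf a}$ has weight at most $P\ge0$, then $\operatorname{sub}(\mathbf a)\le(n-1)P$.*

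Part 2 follows from the payments of [11], which give each agent the weight of the heaviest path starting at her, after subtracting the smallest payment.

The next lemma lets us describe an algorithm by its supports alone. It is the argument behind Theorem 6.1 of [15], and we include it in Appendix A.

**Lemma 2.2.** *Any online choice of supports satisfying (1) can be implemented by a valid $n$-flexible algorithm with $\operatorname{sub}(\mathbf a^t)=\mu(S^t)$ for all $t\ge n$, using polynomial additional time per round.*

## 3 Vanishing Subsidy

Our first algorithm sorts the arriving houses into *layers* and follows one layer chosen at random. The layers are only records of utilities; the algorithm never holds more than $n$ houses.

For a set $A$ of houses, let $F(A)\in[0,n]$ be the maximum weight of a matching between $N$ and $A$. We use two known facts.

- The function $F$ is monotone and submodular [13]; see also the proof of Lemma 3.1 in [15].
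- As houses are added to $A$, one can maintain in polynomial time a set $B\subseteq A$ with $|B|=\min\{|A|,n\}$ and $F(B)=F(A)$, such that a house can enter $B$ only at the moment it is added to $A$ [15, Theorem 3.2]. We call $B$ the *basis* of $A$.

**Algorithm 1: Random layer algorithm.** Start with empty layers $A_1,A_2,\dots$ and empty bases $B_1,B_2,\dots$. When a house $h$ arrives:

1. Find the smallest $j$ such that $|A_j|<n$ or $F(A_j\cup\{h\})-F(A_j)>n/j$.
2. If $A_j$ is empty, set $j^*\leftarrow j$ with probability $2/(j+1)$.
3. Add $h$ to $A_j$ and update $B_j$.
4. If $h\notin B_{j^*}$, reject $h$. Otherwise, accept $h$ and, if this makes $n+1$ held houses, discard one outside $B_{j^*}$.

During the first $n$ rounds, $j^*=1$ and every house is accepted. The algorithm switches to a layer only when that layer opens, so it always holds all of $B_{j^*}$.

The layers do not depend on the random choices. From now on, $A_j$ and $B_j$ denote the sets after round $m$, and $J$ is the number of nonempty layers. For $j\le J$, define
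$$\Phi_j=\sum_{i\in N}\max\{u_i(h):h\in A_j\cup\dots\cup A_J\}.$$
If the basis of a layer needs a large subsidy, then some agent must find every house in the later layers much worse than her own. The potential $\Phi$ records this loss.

**Lemma 3.1.** *For every $j<J$, we have $\mu(B_j)\le(n-1)\left(n/j+\Phi_j-\Phi_{j+1}\right)$.*

The potential can fall by at most $n$ in total, while the thresholds in step 1 force many layers to open. Hence, a random layer is cheap.

**Theorem 3.2.** *Algorithm 1 is valid, $n$-flexible, and polynomial-time, and it does not use $m$. For every fixed sequence of $m\ge n$ houses with utilities in $[0,1]$,*
$$\mathbb E[\operatorname{sub}(\mathbf a^m)]\le\frac{4n^2}{\sqrt m}.$$

**Identical utilities.** When all agents agree, it suffices to keep a random house together with the later houses closest to it in value.

**Proposition 3.3.** *For identical utilities in $[0,1]$, there is a randomized valid $1$-flexible algorithm that does not use $m$ and satisfies $\mathbb E[\operatorname{sub}(\mathbf a^m)]\le4n^2\ln m/m$ on every fixed sequence.*

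The proofs are in Appendix B.

## 4 The Optimal Exponent for a Fixed Number of Agents

With identical utilities, a set of houses with values $y_1\le\dots\le y_n$ needs subsidy $\sum_r(y_n-y_r)$. For $m$ equally spaced values in $[0,1]$, this gives $\mathrm{OPT}=\frac{n(n-1)}{2(m-1)}$. No algorithm can therefore beat the rate $1/m$. For fixed $n$, we match it up to logarithmic factors.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for utilities in $[0,1]$ against a non-adaptive adversary.*

1. *A randomized valid $n$-flexible algorithm that is given an integer $\tau$ with $n\le\tau\le m$ achieves*
$$\mathbb E[\operatorname{sub}(\mathbf a^m)]\le\frac{(2^n\log\tau)^{Cn^2}}{\tau}.$$
2. *A randomized valid $n$-flexible algorithm with no information about $m$ achieves, for each $m\ge n$,*
$$\Pr\left[\operatorname{sub}(\mathbf a^m)\le\frac{(2^n\log m)^{Cn^2}}{m}\right]\ge1-\frac3{\log m}.$$

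In part 1, a lower estimate of $m$ within a constant factor gives the same rate as knowing $m$. The proofs for this section are in Appendix C.

### 4.1 Sampling from Boxes

Fix an integer $k\ge1$ and let $K=2^k$. Round each utility to the $k$-bit *label*
$$z_i(h)=\min\{\lfloor Ku_i(h)\rfloor,K-1\}.$$
For nonempty $X\subseteq N$, a *fair $X$-assignment* gives distinct houses $a_i$ to the agents $i\in X$ so that $z_i(a_i)\ge z_i(a_j)$ for all $i,j\in X$. A set of $n$ houses is *good* if it is the support of a fair $N$-assignment.

**Lemma 4.2.** *Every good set $S$ satisfies $\mu(S)\le n^2/K$.*

Set
$$\theta=\frac1{32n^2k2^n},\qquad T=nK\theta^{-(n-1)},\qquad \eta=\sum_{q=1}^T\frac1q.$$
Consider a *batch* $U$ of $T$ consecutive houses. A *shape* is a vector $\rho\in\{0,\dots,k\}^n$. For $g\in U$, the *box* $Q_\rho(g)$ consists of the houses $h\in U$ such that $z_i(h)$ and $z_i(g)$ have the same $\rho_i$ leading bits for every $i$. Once $g$ has arrived, membership in this box can be tested online.

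**Algorithm 2: Box sampler.** For $s=1,\dots,n$, select a house $g_s$ as follows.

1. If $s=1$, let $Q=U$. Otherwise, choose $s'\in[s-1]$ and a shape $\rho$ uniformly at random, and let $Q=Q_\rho(g_{s'})$.
2. Draw $q\in[T]$ with probability $1/(q\eta)$.
3. Let $g_s$ be the $q$-th house of $Q$ to arrive after $g_{s-1}$, counting from the start of the batch if $s=1$. If the batch ends first, stop.

### 4.2 Finding Many Good Sets

For fixed $n$, the batch size is nearly linear in $K$, while there are $K^n$ possible label vectors. We thus cannot rely on finding equal houses. Instead, we use disagreement among the agents to divide them into groups that can be served independently.

The *range* of a nonempty set $A\subseteq U$ for the agents $X$ is
$$R_X(A)=1+\sum_{i\in X}\Big(\max_{h\in A}z_i(h)-\min_{h\in A}z_i(h)\Big).$$
An *$X$-split* of $A$ consists of a partition of $X$ into nonempty sets $X_1,X_2$ and disjoint sets $P_1,P_2\subseteq A$, each of size at least $4\theta|A|$, such that
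$$z_i(g)\ge z_i(h)\quad\text{for all } s\in\{1,2\},\ i\in X_s,\ g\in P_s,\ h\in P_{3-s}.$$
A fair $X_1$-assignment in $P_1$ and a fair $X_2$-assignment in $P_2$ always combine into a fair $X$-assignment.

A given set may have no split. However, if it is much larger than its range, then half of it can be covered by pieces that do.

**Lemma 4.3.** *Let $|X|\ge2$, and let $A$ be a nonempty subset of a box $Q$ with $|A|\ge8R_X(A)$. There are disjoint boxes $Q_\ell\subseteq Q$ and nonempty sets $A_\ell\subseteq A\cap Q_\ell$ such that every $A_\ell$ has an $X$-split and*
$$\sum_\ell|A_\ell|\ge\frac{|A|}2,\qquad \frac{|A_\ell|}{R_X(A_\ell)}\ge\frac{|A|}{4R_X(A)}\quad\text{for every }\ell.$$

Applying this lemma recursively gives enough good sets for the sampler to find one, whatever the arrival order.

**Lemma 4.4.** *For every fixed batch, Algorithm 2 selects a good set with probability at least*
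$$\pi=\frac{\theta^{n^2}}{n!\,\big(n(k+1)^n\eta\big)^n}.$$

For fixed $n$, the quantity $1/\pi$ is polylogarithmic in $K$. Repeating the sampler until it succeeds proves part 1 of Theorem 4.1. For part 2, we run these searches in short, randomly placed intervals, so that the sequence is unlikely to end during one.

## 5 Limits with an Unknown Horizon

The subsidy may be large while a search is in progress, which is why part 2 of Theorem 4.1 does not give the same rate in expectation. We now show that no algorithm does.

**Theorem 5.1.** *Fix $n\ge4$ and $\alpha>5/6$. No randomized valid algorithm that does not know $m$ satisfies $\mathbb E[\operatorname{sub}(\mathbf a^m)]=O(m^{-\alpha})$ on all sequences with utilities in $[0,1]$. This holds against a non-adaptive adversary, with two types of agents, and even if the held houses may be rearranged arbitrarily in every round.*

Theorem 4.1 implies $\mathrm{OPT}\le\operatorname{polylog}(m)/m$ for fixed $n$. Hence, the same impossibility holds for the expected additive loss.

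In the construction, two agents value a house at $x$ and the others value it at $y=x+c$, up to scaling. Houses arrive in *sweeps*, during which $x$ increases and the offset $c$ is constant. Sweeps are grouped into *blocks* of random length. The offset falls within a block and jumps up between blocks.

To reach a very small subsidy, the two agents of the first type need houses of almost equal value, and such houses occur only in different blocks. When the second of these houses arrives, the other agents need houses with a still larger offset. The algorithm can prepare by moving them early in the block, but it then incurs envy in many blocks where no suitable house comes. Alternatively, it can accept the house and tolerate envy until the next block begins. Since the sequence could end in any round, both options are too costly. Appendix D gives the proof.

## 6 Conclusion and Future Work

Against a non-adaptive adversary, randomization makes the subsidy in online house allocation vanish for all utilities in $[0,1]$. For a fixed number of agents, the worst-case offline exponent is attainable in expectation with a known horizon, and with probability tending to one without it. With at least four agents and an unknown horizon, it is not attainable in expectation.

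The main open problem is the exact exponent in the last setting, which lies in $[1/2,5/6]$. It would also be interesting to know whether a known horizon permits expected subsidy $\operatorname{poly}(n,\log m)/m$. Our algorithms give no welfare guarantee, and a multiplicative one is incompatible with vanishing subsidy, as one valuable house among many worthless ones shows. Weaker efficiency requirements may still be achievable.

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.2

In round $t$, choose a maximum-weight matching $M_t$ with support $S^t$, breaking ties in favor of sharing as many edges as possible with $M_{t-1}$. This is a polynomial-time matching computation. If $S^t=S^{t-1}$, nothing changes.

Otherwise, consider the alternating paths and cycles of $M_{t-1}\triangle M_t$. One of them is a path starting at $h_t$. If a house is discarded, then both matchings cover all agents, so this path ends at the discarded house.

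In any other component, every house is covered by both matchings. Exchanging the two matchings on that component preserves both supports. Since both matchings are optimal, their weights on the component are equal, so undoing the component in $M_t$ would contradict the tie-breaking rule. The path from $h_t$ is therefore the only component, and it is a chain update. Proposition 2.1 gives $\operatorname{sub}(\mathbf a^t)=\mu(S^t)$ for $t\ge n$. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.1

Let $v_{i,j}=\max\{u_i(h):h\in A_j\cup\dots\cup A_J\}$, which is nonincreasing in $j$. Since layer $j+1$ has opened, $|B_j|=n$. Let $\mathbf a$ be a maximum-welfare allocation with support $B_j$. Its welfare is $F(A_j)$.

Take a simple path in $G_{\mathbf a}$ with weight $P$ and last agent $i$. Choose a house $h$ in a layer after $j$ with $u_i(h)=v_{i,j+1}$. When $h$ arrived, its marginal value for layer $j$ was at most $n/j$. That layer has only grown since, so submodularity gives
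$$F(A_j\cup\{h\})\le F(A_j)+n/j.$$

Now give $h$ to agent $i$, and give each other agent on the path the house of her successor. The result is a matching into $A_j\cup\{h\}$ of weight $F(A_j)+P+u_i(h)-u_i(a_i)$. Hence,
$$P\le\frac nj+u_i(a_i)-u_i(h)\le\frac nj+v_{i,j}-v_{i,j+1}\le\frac nj+\Phi_j-\Phi_{j+1}.$$
The lemma follows from part 2 of Proposition 2.1. ∎

### B.2 Proof of Theorem 3.2

The supports satisfy (1), and round $t$ requires $O(t)$ matching computations. Lemma 2.2 gives validity, flexibility, and the running time.

**Expected subsidy.** For $j\in[J]$, the final value of $j^*$ equals $j$ with probability
$$\frac2{j+1}\prod_{\ell=j+1}^J\frac{\ell-1}{\ell+1}=\frac{2j}{J(J+1)}.$$
If $j^*<J$, the final support is $B_{j^*}$. If $j^*=J$, the subsidy is at most $n-1$. Moreover,
$$\sum_{j<J}j(\Phi_j-\Phi_{j+1})\le\sum_{j<J}\Phi_j\le n(J-1).$$
Lemma 3.1 therefore gives
$$\mathbb E[\operatorname{sub}(\mathbf a^m)]\le\frac{2(n-1)}{J(J+1)}\big(2n(J-1)+J\big)\le\frac{4n^2}J.$$

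**Number of layers.** After its first $n$ houses, each addition to layer $j$ raises $F(A_j)$ by more than $n/j$. Thus, $|A_j|<n+j$, and so $m<nJ+J^2/2$. If $m\ge4n^2$, this forces $J>\sqrt m$, which proves the bound. If $m<4n^2$, the claimed bound exceeds $n-1$ and holds by Proposition 2.1. ∎

### B.3 Proof of Proposition 3.3

In round $t$, make $h_t$ the *anchor* with probability $1/t$. Hold the anchor and the $n-1$ later houses closest to it in value, breaking ties by arrival time. While there are too few such houses, fill the remaining places with houses already held. With identical utilities, all allocations with a given support need the same subsidy, so an accepted house can directly replace the discarded one. The algorithm is thus valid and $1$-flexible, and its final anchor is uniform among the $m$ houses.

Let $d_s$ be the $(n-1)$-th smallest of the distances $|u(h_t)-u(h_s)|$ with $s<t\le m$, and let $d_s=1$ if there are fewer than $n-1$ of them. If the final anchor is $h_s$, the subsidy is at most $2(n-1)d_s$.

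For $\gamma\in(0,1)$, partition $[0,1]$ into at most $2/\gamma$ intervals of length at most $\gamma$. If $d_s>\gamma$, then $h_s$ is one of the last $n-1$ arrivals in its interval. Hence,
$$\sum_s d_s\le\int_0^1\min\left\{m,\frac{2(n-1)}\gamma\right\}d\gamma\le1+2(n-1)\ln m.$$
The expected subsidy is at most $2(n-1)(1+2(n-1)\ln m)/m\le4n^2\ln m/m$. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Lemma 4.2

Let $v_i=\max_{h\in S}u_i(h)$. A fair $N$-assignment with support $S$ gives each agent $i$ utility at least $v_i-1/K$. A maximum-welfare allocation $\mathbf a$ with support $S$ therefore satisfies $\sum_i(v_i-u_i(a_i))\le n/K$.

Every edge leaving $i$ in $G_{\mathbf a}$ has weight at most $v_i-u_i(a_i)$, and these bounds are non-negative. Thus, every simple path has weight at most $n/K$, and Proposition 2.1 applies. ∎

### C.2 Proof of Lemma 4.3

**The decomposition.** List the $k|X|$ label bits of the agents in $X$, one agent at a time and most significant bit first. We build a binary tree that reads one bit per level. Each node has a box $Q'$ and a nonempty set $A'\subseteq Q'$, and the root has $Q$ and $A$. A node at which all bits have been read is terminal.

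At any other node, the next bit belongs to some agent $i$ and divides $A'$ into $A'_0$ and $A'_1$. Agent $i$ has a strictly larger label for every house of $A'_1$ than for any house of $A'_0$. Call $(g,h)\in A'_0\times A'_1$ *crossing* if $z_{i'}(g)>z_{i'}(h)$ for some $i'\in X$. Choose a maximal family of disjoint crossing pairs.

- If the family has at least $|A'|/(8nk)$ pairs, the node is terminal.
- Otherwise, delete the houses in these pairs. Each nonempty remainder of $A'_0$ or $A'_1$ forms a child, whose box consists of the houses of $Q'$ with the corresponding bit.

Each level deletes at most $|A|/(4nk)$ houses, and at most $nk$ levels delete any. The terminal sets $A_\ell$ thus contain at least $3|A|/4$ houses in total. Their boxes $Q_\ell$ are disjoint.

**Ranges add up.** Order the terminal nodes from left to right, with bit $0$ on the left. No crossing pair survives at the lowest common ancestor of two terminal nodes. Hence, every agent in $X$ has weakly larger labels on the whole later set than on the earlier set, and the agent read at that ancestor has strictly larger labels. Summing the ranges and the gaps between consecutive sets gives
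$$\sum_\ell R_X(A_\ell)\le R_X(A).$$

Remove every terminal set with $|A_\ell|/R_X(A_\ell)<|A|/(4R_X(A))$. By the last inequality, this removes at most $|A|/4$ houses. The remaining sets satisfy both inequalities of the lemma, and each has at least two houses.

**Existence of splits.** Suppose first that all bits were read at the node of $A_\ell$. Then each agent in $X$ has a single label on $A_\ell$. Any partition of $X$ into two nonempty sets, together with a balanced partition of $A_\ell$, is a split, since $\lfloor|A_\ell|/2\rfloor\ge|A_\ell|/3\ge4\theta|A_\ell|$.

Otherwise, let $i$ be the agent read at the node. Some agent $i'\ne i$ in $X$ witnesses $p\ge|A_\ell|/(8n^2k)$ of the disjoint crossing pairs $(g,h)$. Sort these pairs by increasing $z_{i'}(g)$. Let $P_1$ consist of the houses $g$ of the last $\lceil p/2\rceil$ pairs, and let $P_2$ consist of the houses $h$ of the first $\lceil p/2\rceil$ pairs. Every label of $i'$ on $P_1$ exceeds every label of $i'$ on $P_2$, and the reverse holds for $i$. Put $i'$ in $X_1$ and $i$ in $X_2$.

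Treat the other agents of $X$ in turn. Compare the agent's median labels on $P_1$ and $P_2$. In the set with the larger median (either one in a tie), keep the houses at or above its median. In the other set, keep those at or below its median. Assign the agent to the side with the larger median.

Each step retains at least half of both sets and preserves the earlier comparisons. The final sets have size at least $2^{-n}p\ge4\theta|A_\ell|$, as required. ∎

### C.3 Proof of Lemma 4.4

**Weights.** For $g,h\in U$, let $\Delta(g,h)$ be the smallest size of a box containing both. For a nonempty set $S=\{f_1,\dots,f_d\}\subseteq U$, listed in arrival order, define
$$w(S)=\prod_{s=2}^d\ \max_{s'<s}\frac1{\Delta(f_s,f_{s'})}.$$
If $S_1$ and $S_2$ are disjoint nonempty subsets of a box $Q$, then
$$w(S_1\cup S_2)\ge\frac{w(S_1)\,w(S_2)}{|Q|}. \tag{2}$$
Indeed, no existing factor decreases when the sets are merged. The only new factor belongs to the later of their two first houses, and it is at least $1/|Q|$.

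Let $\gamma=1/(n(k+1)^n\eta)$. The sampler selects any given $n$-element set $S$ with probability at least
$$\gamma^n w(S)/T. \tag{3}$$
To see this, note that it selects $f_1$ with probability at least $1/(T\eta)\ge\gamma/T$. Suppose it has selected $f_1,\dots,f_{s-1}$. With probability at least $1/(n(k+1)^n)$, it chooses an index $s'$ attaining the maximum in $w(S)$ and a smallest box $Q$ containing $f_{s'}$ and $f_s$. The value of $q$ that selects $f_s$ is at most $|Q|=\Delta(f_s,f_{s'})$, so it is drawn with probability at least $1/(\eta\Delta(f_s,f_{s'}))$. Multiplying gives (3).

**Counting fair assignments.** Let $Z_X(A)$ be the sum, over all fair $X$-assignments using houses of $A$, of the weight of their support.

*Claim.* If $|X|=d\ge1$, the nonempty set $A$ lies in a box $Q$, and $|A|\ge\theta^{-(d-1)}R_X(A)$, then
$$Z_X(A)\ge\theta^{d^2}\frac{|A|^d}{|Q|^{d-1}}.$$

We use induction on $d$. For $d=1$, we have $Z_X(A)=|A|$. For $d\ge2$, Lemma 4.3 applies because $1/\theta\ge8$. Take a piece $A_\ell$ with its split, and let $d_s=|X_s|$. For $s\in\{1,2\}$,
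$$|P_s|\ge4\theta|A_\ell|\ge\theta^{-(d-2)}R_X(A_\ell)\ge\theta^{-(d_s-1)}R_{X_s}(P_s).$$
The induction hypothesis thus applies to $X_s$ and $P_s\subseteq Q_\ell$. Distinct pairs of fair assignments on the two sides combine into distinct fair $X$-assignments. By (2),
$$Z_X(A_\ell)\ge\frac{Z_{X_1}(P_1)Z_{X_2}(P_2)}{|Q_\ell|}\ge\theta^{d_1^2+d_2^2}\frac{(4\theta|A_\ell|)^d}{|Q_\ell|^{d-1}}\ge4^d\theta^{d^2}\frac{|A_\ell|^d}{|Q_\ell|^{d-1}},$$
where the last step uses $d_1^2+d_2^2+d\le d^2$. Hölder's inequality gives
$$\sum_\ell\frac{|A_\ell|^d}{|Q_\ell|^{d-1}}\ge\frac{\big(\sum_\ell|A_\ell|\big)^d}{\big(\sum_\ell|Q_\ell|\big)^{d-1}}\ge\frac{|A|^d}{2^d|Q|^{d-1}}.$$
Since the pieces are disjoint, $Z_X(A)\ge\sum_\ell Z_X(A_\ell)$, and the claim follows.

**Completing the proof.** The batch $U$ is a box of shape zero, and $R_N(U)\le nK$. The claim therefore gives $Z_N(U)\ge\theta^{n^2}T$. Each good set supports at most $n!$ assignments. Summing (3) over the good sets gives a success probability of at least $\gamma^n\theta^{n^2}/n!=\pi$. ∎

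### C.4 Proof of Theorem 4.1

**A search.** Run Algorithm 2 independently on up to $k\lceil1/\pi\rceil$ consecutive batches, stopping as soon as it selects a good set. Accept each selected house and, if necessary, discard a held house that was not selected in the current batch. Accept other houses only in the first $n$ rounds. These supports satisfy (1), whatever is held when the search starts, so Lemma 2.2 applies.

By Lemma 4.4, the search fails with probability at most $e^{-k}\le1/K$. By Lemma 4.2, the expected subsidy at its end is at most $n^2/K+n/K\le2n^2/K$.

Both $1/\theta$ and $\eta$ are at most $(2^nk)^{O(1)}$. Hence, for an absolute constant $C_0$, the search lasts at most
$$k\lceil1/\pi\rceil T\le2^k(2^nk)^{C_0n^2}$$
rounds.

**Part 1.** Given $\tau\ge2$ rounds, let $\Lambda=(2^n\log\tau)^{C_0n^2}$. If $\tau\ge2\Lambda$, take $k=\lfloor\log(\tau/\Lambda)\rfloor$. The search then fits into $\tau$ rounds, and $K\ge\tau/(2\Lambda)$. Its expected subsidy is at most
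$$G(\tau)=\frac{4n^2(2^n\log\tau)^{C_0n^2}}{\tau}.$$
If $\tau<2\Lambda$, then $G(\tau)>n-1$ and no search is needed. Rejecting all later houses proves part 1 for sufficiently large $C$.

**Part 2.** For $j\ge1$, let *epoch* $j$ consist of rounds $2^j+1,\dots,2^{j+1}$. Fix $j$ disjoint intervals of length $\tau_j=\lfloor2^j/j\rfloor$ in this epoch. Choose one uniformly at random and run the search for $\tau_j$ rounds in it. Outside the chosen intervals, accept houses only in the first $n$ rounds.

We may assume that $m\ge4n$, since otherwise the claimed bound exceeds $n-1$. Let round $m$ lie in epoch $j$. With probability at least $1-1/j$, it lies outside the chosen interval. Condition on any choice of intervals with this property.

The final support is then the outcome of the search in epoch $j$ or $j-1$. That search had $\tau=\Omega(m/\log m)$ rounds, where $\tau\le m$. By Markov's inequality, the subsidy is at most $jG(\tau)$ with conditional probability at least $1-1/j$. For sufficiently large $C$, we have $jG(\tau)\le(2^n\log m)^{Cn^2}/m$. The total failure probability is at most $2/j\le2/(\log m-1)\le3/\log m$. ∎

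## D Omitted Proofs from Section 5

### D.1 Proof of Theorem 5.1

We may assume that $5/6<\alpha<1$. Suppose, for contradiction, that an algorithm has expected subsidy at most $C_1m^{-\alpha}$ on every sequence with two types of agents. Let $\lambda$ be a large integer, and set
$$\delta=6\alpha-5,\qquad L=\lceil3\lambda\ln\lambda\rceil+1,\qquad r=4\lambda^2L,\qquad \varepsilon=\lambda^{-2-\delta/2}.$$
Asymptotic notation refers to $\lambda\to\infty$ with $n,\alpha,C_1$ fixed. In particular, $\varepsilon<1/(4L)$ and $r/4\ge n$ for large $\lambda$.

**The input.** There are $\lambda^2$ blocks, each consisting of sweeps of $r$ houses. After each sweep, the block ends with probability $1/\lambda$, independently of everything else. It ends in any case after $L$ sweeps. A block reaches $L$ sweeps with probability $(1-1/\lambda)^{L-1}\le\lambda^{-3}$, and each possible length has probability at most $1/\lambda$.

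The $q$-th house $h$ in sweep $p$ of block $\beta$ has
$$x(h)=q+\frac{2p-\zeta_h}{4L},\qquad c(h)=2L\beta-p,\qquad y(h)=x(h)+c(h),$$
where the $\zeta_h$ are independent and uniform in $[0,1]$. Two *$x$-agents* have utility $x(h)/(2r)$, and the other $n-2\ge2$ *$y$-agents* have utility $y(h)/(2r)$. All utilities lie in $[0,1]$, and the input is independent of the algorithm's choices.

Distinct sweeps have distinct integer offsets $c$. Offsets decrease within a block and exceed those of all earlier blocks. Two houses in different blocks are *twins* if they have the same $p$ and $q$. Distinct houses that are not twins differ in $x$ by at least $1/(4L)$.

**Consequences of the assumed guarantee.** For $t\ge n$, let
$$e_t=2r\max_{i,j}\big(u_i(a^t_j)-u_i(a^t_i)\big)$$
be the largest envy, measured in the units of $x$ and $y$. The total subsidy is at least the largest envy, and the algorithm cannot distinguish a prefix from a complete input. Thus, conditional on the input, $\mathbb E[e_t]\le2rC_1t^{-\alpha}$ for all $n\le t\le m$.

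The block lengths are independent, with mean $(1-o(1))\lambda$ and variance $O(\lambda^2)$. By Chebyshev's inequality, $m\ge r\lambda^3/2\ge\lambda^6$ with probability $1-o(1)$. For such inputs, $\mathbb E[e_m]\le\lambda^{-2-\delta+o(1)}$. Markov's inequality gives
$$\Pr[e_m\le\varepsilon]=1-o(1). \tag{4}$$

For $t_0\in\{r/4+1,\dots,r/2\}$, call the rounds $t\equiv t_0\pmod{r/2}$ *checkpoints*. Every sweep contains two checkpoints. Let $\Gamma$ be the sum of $e_t$ over all checkpoints. Since $m\le r^2$, averaging over $t_0$ gives a fixed choice for which
$$\mathbb E[\Gamma]\le\frac4r\cdot2rC_1\sum_{t\le r^2}t^{-\alpha}=\lambda^{1-\delta+o(1)}. \tag{5}$$
We show that (5) contradicts (4).

**Calm rounds.** Call round $t$ *calm* if $e_t\le1/8$.

*Claim 1.* Any two houses held in a calm round arrived more than $r/2$ rounds apart.

Consider two houses that arrive at most $r/2$ rounds apart. If they are in the same sweep, the later one exceeds the earlier one by at least $1/2$ in both $x$ and $y$. Otherwise, they are in consecutive sweeps, and the index $q$ of the earlier one is larger by at least $r/2$. Their offsets differ by at most $3L$, so the earlier one exceeds the later one by at least $r/2-1/2-3L\ge1/2$ in both coordinates. In either case, whoever holds the worse house has envy at least $1/2$. This proves the claim.

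**Active blocks.** Let $\bar x_t$ and $\bar y_t$ be the largest values of $x$ and $y$ on $S^t$, and let $D_t=\bar y_t-\bar x_t$. A block $\beta\ge2$ becomes *active* at its first checkpoint $t$, if any, that is not calm or satisfies $D_t\ge2L(\beta-1)$.

*Claim 2.* At most $16\Gamma$ blocks become active.

Let $t<t'$ be consecutive checkpoints that are both calm. By Claim 1, $S^{t'}$ contains at most one house that arrived after $t$, so the two supports share at least $n-1$ houses. In particular, some house held by a $y$-agent at $t'$ was already held at $t$, and some house held by an $x$-agent at $t$ is still held at $t'$. Therefore, $\bar y_{t'}\le\bar y_t+e_{t'}$ and $\bar x_{t'}\ge\bar x_t-e_t$, which give
$$D_{t'}\le D_t+e_t+e_{t'}. \tag{6}$$

The value $D_t$ is at most the offset of a house attaining $\bar y_t$. At the last checkpoint of block $\beta-1$, it is thus at most $2L(\beta-1)-1$. Suppose that block $\beta$ becomes active. Between that checkpoint and the activation, inclusive, either some checkpoint is not calm, or all are calm and $D$ rises by at least $1$. In both cases, using (6) in the second, the checkpoints of blocks $\beta-1$ and $\beta$ contribute at least $1/8$ to $\Gamma$. Each checkpoint is counted for at most two blocks, which proves the claim.

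**Three unlikely events.** A house $h$ in block $\beta\ge2$ is *lucky* if it has a twin $g$ that is held at the end of block $\beta-1$ and satisfies $|x(g)-x(h)|\le\varepsilon$. Each of the $n$ houses held at that time has at most one twin in block $\beta$. Conditional on everything before that twin arrives, the required inequality holds with probability at most $8L\varepsilon$.

- Let $E_1$ be the event that a lucky house arrives in the last sweep of its block. Given the history before a block, each held house determines the sweep in which its twin would arrive. The block ends with exactly that sweep with probability at most $1/\lambda$, independently of the variables $\zeta_h$. Hence,
$$\Pr[E_1]\le\lambda^2\cdot n\cdot\frac{8L\varepsilon}{\lambda}=\lambda^{-\delta/2+o(1)}.$$

- Let $E_2$ be the event that a lucky house arrives after its block has become active. Whether the block is already active is determined before the house arrives. By Claim 2 and (5),
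$$\Pr[E_2]\le8L\varepsilon\cdot n\cdot16\,\mathbb E[\Gamma]\le\lambda^{-3\delta/2+o(1)}.$$

- Let $E_3$ be the event that the last checkpoint of some block is not calm. At most $8\Gamma$ checkpoints are not calm. Unless a sweep is the $L$-th of its block, the decision to end the block is an independent coin toss made after both of its checkpoints. Hence,
$$\Pr[E_3]\le\frac{8\,\mathbb E[\Gamma]}{\lambda}+\lambda^2\cdot\lambda^{-3}=o(1).$$

*Claim 3.* If $e_m\le\varepsilon$, then $E_1$, $E_2$, or $E_3$ occurs.

Suppose that $e_m\le\varepsilon$ and that neither $E_1$ nor $E_3$ occurs. The final houses of the two $x$-agents differ in $x$ by at most $\varepsilon$, so they are twins. Call the earlier one $g$ and the later one $h$, and let $\beta$ be the block of $h$. Discarded houses never return, so both houses are held from their arrival onward. In particular, $h$ is lucky. Also, $y(h)\ge y(g)+2L-\varepsilon\ge y(g)+1$.

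Let $t$ be the last checkpoint of block $\beta$. It comes after $h$ because $E_1$ fails, and it is calm because $E_3$ fails. A $y$-agent holding $g$ would envy the holder of $h$ by at least $1$. Thus, an $x$-agent holds $g$, and
$$\bar x_t\le x(g)+\tfrac18\le x(h)+\tfrac18+\varepsilon.$$
Since there are at least two $y$-agents, one of them holds a house $b\ne h$. This house satisfies
$$y(b)\ge y(h)-\tfrac18,\qquad x(b)\le x(h)+\tfrac18+\varepsilon. \tag{7}$$

Offsets are integers, so (7) implies $c(b)\ge c(h)$. If equality held, $b$ and $h$ would be distinct houses of one sweep with $x(b)-x(h)=y(b)-y(h)\in[-\frac18,\frac18+\varepsilon]$, which is impossible. Hence, $c(b)>c(h)$. Since $b$ has arrived by round $t$, it belongs to an earlier sweep of block $\beta$.

By Claim 1, $b$ arrived more than $r/2$ rounds before $h$. Block $\beta$ therefore has a checkpoint $t'$ before the arrival of $h$ at which both $g$ and $b$ are held. If $t'$ is not calm, the block is active by round $t'$. If $t'$ is calm, then $y(b)\ge y(g)+7/8$ forces the holder of $g$ to be an $x$-agent. Consequently,
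$$D_{t'}\ge y(b)-x(g)-\tfrac18\ge c(h)-\tfrac14-\varepsilon\ge2L(\beta-1),$$
and again the block is active by round $t'$. Thus, $E_2$ occurs, which proves the claim.

**Completing the proof.** Claim 3 and the three probability bounds give $\Pr[e_m\le\varepsilon]=o(1)$, contradicting (4). The argument used only condition (1), so it allows arbitrary rearrangements of the held houses. ∎
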